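# Sharp Sample-Size Thresholds for Independent Component Analysis via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

OT-ICA extracts an independent component by maximizing the squared $L_2$-Wasserstein distance between a projection of the whitened data and a standard Gaussian. For a fixed number of sources, Jha, Besserve and Buchholz found that the estimator is asymptotically normal for smooth sources and exact for sources with an atom. We determine how far these guarantees extend when the number of sources $d$ is proportional to the sample size $N$. For identically distributed sources with any non-Gaussian law of finite fourth moment, we prove that the global maximum of the empirical contrast is given by an explicit one-dimensional maximization, whose solution is the limiting estimation error. The problem is non-convex, yet the formula holds without any stability assumption. It yields sharp thresholds for exact recovery and for recovering anything at all. For symmetric binary sources the two coincide: OT-ICA is exact when $N/d$ exceeds $\pi/(\pi-2)$, and below this ratio its output is asymptotically uncorrelated with every source. For sources with an atom of small mass $p$, the worst-case cost of exact recovery is $(2+o(1))\,d/p^4$ samples.

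## 1 Introduction

In linear Independent Component Analysis (ICA) one observes $N$ samples of $\mathbf X=\mathbf A\mathbf Z$, where $\mathbf A\in\mathbb R^{d\times d}$ is invertible and $\mathbf Z$ has independent non-Gaussian coordinates. The task is to find projections of $\mathbf X$ that equal a single source (Comon, 1994). OT-ICA (Jha et al., 2026) selects the projection whose standardized law is farthest from a standard Gaussian $\Gamma$ in the Wasserstein distance $W_2$. At the population level it rests on the following inequality.

**Theorem 1 (Johnson and Samworth, 2005).** *Let $U_1,U_2$ be independent and standardized, and let $0<a<1$. Then*
$$W_2^2\big(\sqrt a\,U_1+\sqrt{1-a}\,U_2,\Gamma\big)\le a\,W_2^2(U_1,\Gamma)+(1-a)\,W_2^2(U_2,\Gamma),$$
*with equality only if both variables are Gaussian.*

Jha et al. add two results on the empirical contrast for fixed $d$. Near a smooth source, a local maximizer has asymptotic variance $V/N$ per coordinate, with an explicit constant $V$ (their Proposition 1). At a source with an atom the contrast has a kink, so the source itself is a local maximizer with probability tending to one (their Proposition 2, whose empirical part is sketched). Neither result says how large $N$ must be relative to $d$, or whether a direction that merely fits the sample has a higher contrast than the sources.

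**Related work.** Laplante et al. (2026) proposed the same contrast independently and proved that its empirical version converges uniformly over projections. Mukherjee et al. (2023) showed that it approximately recovers a non-Gaussian subspace when $d/N$ is a sufficiently small constant. Bartl and Mendelson (2022) give uniform Wasserstein bounds for projections, and Auddy and Yuan (2023) determine the order of the sample complexity of ICA. These results do not identify thresholds.

The closest exact results concern Gaussian data. Following Bickel et al. (2018), Montanari and Zhou (2022) proved that the empirical laws of projections lie asymptotically in a $W_2$-ball of radius $\sqrt{d/N}$, and that this radius is sharp. Many laws in the ball are unattainable. Montanari and Zhou (2024) and Huang et al. (2026) study which laws algorithms can attain. Vilucchio et al. (2025) solve non-convex problems with separable losses by matching Gordon's inequality with message passing. They assume a stability inequality, the *replicon condition*, which also governs the iteration of Bolthausen (2014). We borrow this strategy, and our Lemmas 3 and 4 extend the outer and inner bounds of Montanari and Zhou to non-Gaussian sources. The extension uses Lindeberg replacement in the manner of Chatterjee (2005) and Oymak and Tropp (2018).

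**Our contribution.** We compute the limiting value and error of the global maximizer of the OT-ICA contrast (Theorem 2). The main new observation is that, for this contrast, the replicon condition holds automatically whenever it is needed. We deduce sharp thresholds for exact and weak recovery (Theorem 3), and the threshold at which a source with a weak kink stops being even a local maximizer (Proposition 1). We evaluate the thresholds for light atoms (Corollary 2) and for binary sources (Corollary 3).

## 2 The OT-ICA Framework in High Dimension

Throughout, $Z$ is non-Gaussian with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4<\infty$, and $G$ is an independent standard Gaussian with density $\varphi$ and c.d.f. $\Phi$. The source values form an infinite array of independent copies of $Z$, whose $N\times d$ corner we call $\mathsf Z$. We let $N\to\infty$ with
$$d/N\to\kappa\in(0,1).$$
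Let $\hat\mu_\alpha$ be the empirical law of the entries of $\mathsf Z\alpha$. The projections of the centered and whitened observations are exactly the standardized versions of the vectors $\mathsf Z\alpha$, so $\mathbf A$ plays no further role.

**The contrast as an angle.** For a law $\mu$ with quantile function $Q_\mu$, define
$$\Lambda(\mu)=\int_0^1Q_\mu\,\Phi^{-1},\qquad \omega(\mu)=\arccos\frac{\Lambda(\mu)}{\operatorname{sd}(\mu)}.$$
We use the same notation for random variables. Thus $\omega(\mu)$ is the angle in $L^2(0,1)$ between $\Phi^{-1}$ and the centered quantile function. The standardized version of $\mu$ has contrast $W_2^2=2-2\cos\omega(\mu)$.

Write $\hat\omega(\alpha)=\omega(\hat\mu_\alpha)$. The single-component OT-ICA estimator and its error are
$$\hat\alpha\in\operatorname*{arg\,max}_{|\alpha|=1}\hat\omega(\alpha),\qquad \operatorname{err}(\hat\alpha)=\sqrt{1-\|\hat\alpha\|_\infty^2}.$$
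The error is the sine of the angle to the nearest source direction. It tends to one precisely when the extracted component becomes uncorrelated with every source.

**The limit of the empirical contrast.** For $s\in[0,1]$ put
$$\omega_s=\omega\big(\sqrt{1-s^2}\,Z+sG\big),\qquad \Omega_\kappa(s)=\omega_s+\arcsin(s\sqrt\kappa).$$
The first term is the non-Gaussianity that remains at error $s$. The second is what overfitting can add at that error.

**Theorem 2.** *Almost surely,*
$$\max_{|\alpha|=1}\hat\omega(\alpha)\;\longrightarrow\;\omega^*:=\max_{0\le s\le1}\Omega_\kappa(s),$$
*and for every choice of maximizers $\hat\alpha$, every limit point of $\operatorname{err}(\hat\alpha)$ maximizes $\Omega_\kappa$.*

The full proof is in Appendix C.

*Proof Sketch.* Split $\alpha$ into a few large coefficients and many small ones of total norm $s$. The small coefficients act as Gaussian noise. By adapting to the sample, they can also move the empirical law by at most $s\sqrt\kappa$ in $W_2$. Theorem 1 shows that a single large coefficient is best, which gives the upper bound.

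For the lower bound, the whole distance $s\sqrt\kappa$ must be spent on turning away from $\Gamma$. Message passing achieves this under the replicon condition. We show that the slack in that condition is at least a positive multiple of $\sin\omega^*-\sqrt\kappa$. In the only remaining case, $\sin\omega^*=\sqrt\kappa$, the value is attained by isolating one sample of high leverage.

The variance of Jha et al. reappears as the first-order term of the formula. Let $T=\Lambda(Z)=\cos\omega_0$ and $\mathcal I=\varphi\circ\Phi^{-1}$.

**Corollary 1.** *Suppose $Z$ has density $f$ and c.d.f. $F$, with $B=\int f^2/\mathcal I(F)<\infty$. Then any maximizers $s_\kappa$ of $\Omega_\kappa$ satisfy $s_\kappa^2/\kappa\to V=(1-T^2)/(B-T)^2$ as $\kappa\to0$.*

## 3 Recovery Thresholds of the $W_2^2$ Contrast

We first state the thresholds for a general source, then consider local maximizers, and finally treat two examples. Proposition 1 is proved in Appendix D. Theorem 3 and the three corollaries are proved in Appendix E.

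**Exact and weak recovery.** Define
$$\kappa_{\rm ex}=\inf_{0<s\le1}\frac{\sin^2(\omega_0-\omega_s)}{s^2},\qquad \kappa_{\rm wk}=\sup_{0\le s<1}\frac{\sin^2\omega_s}{1+s^2-2s\cos\omega_s}.$$
The strength of the kink is measured by
$$K=\sum_x p_x^2\int_0^1\frac{\mathcal I(v)}{\mathcal I\big(\mathbb P(Z<x)+p_xv\big)}\,dv,\qquad p_x=\mathbb P(Z=x),$$
where the sum runs over the atoms of $Z$.

**Theorem 3.** *Almost surely, the following hold for every choice of maximizers.*

*(i) If $\kappa<\kappa_{\rm ex}$, then $\hat\alpha\in\{\pm e_1,\dots,\pm e_d\}$ for all large $N$. If $\kappa>\kappa_{\rm ex}$, then $\liminf\operatorname{err}(\hat\alpha)>0$.*

*(ii) If $\kappa<\kappa_{\rm wk}$, then $\limsup\operatorname{err}(\hat\alpha)<1$. If $\kappa>\kappa_{\rm wk}$, then $\operatorname{err}(\hat\alpha)\to1$.*

*Moreover,*
$$\frac12\Big(\sum_xp_x^2\Big)^2\le K^2\le\kappa_{\rm ex}\le\min\Big\{1-T^2,\ \frac{K^2}{1-T^2}\Big\},\qquad \kappa_{\rm wk}\ge1-T^2.\tag{1}$$

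Hence exact recovery from $O(d)$ samples occurs if and only if $Z$ has an atom. For the symmetric Binomial law with ten trials, (1) shows that $N/d\ge65$ suffices in the limit. The discrete experiments of Jha et al. have $N/d>300$, so this is consistent with their view that the failures there come from the search.

**Local maximizers.** A source might remain a local maximizer after it has ceased to be a global one. The next result limits this possibility.

**Proposition 1.** *Almost surely, the following hold.*

*(i) If $\kappa<K^2/(1-T^2)$, there is $\delta>0$ such that, for all large $N$, we have $\hat\omega(e_\ell+w)<\hat\omega(e_\ell)$ for all $\ell\le d$ and all $w\perp e_\ell$ with $0<|w|\le\delta$.*

*(ii) If $K<1-T^2$ and $\kappa>K^2/(1-T^2)$, then for all large $N$ the direction $e_1$ is not a local maximizer of $\hat\omega$.*

**Light atoms.** For fixed $d$, any atom gives exact recovery. In high dimension the cost grows as the inverse fourth power of its mass.

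**Corollary 2.** *If $Z$ has an atom of mass $p$, then OT-ICA is exact for $\kappa<p^4/2$. Conversely, for each $\varepsilon>0$ and all sufficiently small $p$, there is a law with an atom of mass $p$ for which the following holds. Whenever $\kappa>(1+\varepsilon)p^4/2$, the error stays bounded away from zero and $e_1$ is eventually not a local maximizer.*

At $p=0.1$ this is about $20{,}000$ samples per dimension. The cost is due to the contrast. In the example, a proper mixture has no atom heavier than $p^2$. By the relative Vapnik–Chervonenkis bound, an exhaustive search for the hyperplane containing the most samples is therefore exact with $O((d/p)\log(1/p))$ samples.

**Binary sources.** For symmetric binary sources there is no regime of partial recovery.

**Corollary 3.** *If $Z$ is uniform on $\{-1,1\}$, then $\kappa_{\rm ex}=\kappa_{\rm wk}=1-2/\pi$.*

The estimator thus passes from total failure to exact recovery at $N/d=\pi/(\pi-2)\approx2.75$. By comparison, an exhaustive search for $\pm1$-valued projections succeeds at every ratio above $1$ (Odlyzko, 1988).

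## 4 Conclusion

The high-dimensional behaviour of OT-ICA is determined by one curve, the non-Gaussianity of a source under added Gaussian noise. Its curvature at zero gives the classical variance, and its slope at zero governs exact recovery for light atoms. Its global shape determines when the estimator fails completely. Our results concern the single-component, full-sample contrast with identically distributed sources. They do not address joint estimation over $\mathrm O(d)$ or the cost of finding the global maximizer.

# Appendix

## A Background and Notation

### A.1 Conventions and cited results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and $L^2$ norms. We put $\langle x,y\rangle_N=x^\top y/N$, with norm $\|\cdot\|_N$. For $y\in\mathbb R^N$, the value of $\Lambda$ at the empirical law is
$$\Lambda(y)=\max_{\pi\in S_N}\langle y,z_\pi\rangle_N,\qquad z_i=N\int_{(i-1)/N}^{i/N}\Phi^{-1}.$$
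The scores satisfy $\|z\|_N\le1$ and $\max_i|z_i|=o(\sqrt N)$.

If $\mu_N\to\nu$ weakly with bounded second moments, then $Q_{\mu_N}\to Q_\nu$ almost everywhere, and hence weakly in $L^2$. In that case
$$\Lambda(\mu_N)\to\Lambda(\nu),\qquad\liminf\operatorname{sd}(\mu_N)\ge\operatorname{sd}(\nu).\tag{2}$$

**Matrix norms.** Take an array of i.i.d. centered entries with variance $\tau^2$ and finite fourth moment. Its $N\times d$ corner has norm $(1+\sqrt\kappa+o(1))\tau\sqrt N$ almost surely (Yin et al., 1988) and expected norm $O(\sqrt N)$ (Latała, 2005). In particular $\|\mathsf Z\|\le2\sqrt N$ eventually. If the entries are bounded, an $m\times n$ block has norm at most $\tau\sqrt n+C(\sqrt m+x)$ with probability at least $1-2e^{-x^2}$, where $C$ depends only on their law (Vershynin, 2018, Theorem 4.6.1).

**Gordon's inequality.** Let $\mathsf G\in\mathbb R^{n\times m}$, $g\in\mathbb R^n$ and $h\in\mathbb R^m$ have independent standard Gaussian entries. For closed $\mathcal A\subset\mathbb R^m\times\mathbb R^n$,
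$$\mathbb P\big(\exists(w,y)\in\mathcal A:\ \mathsf Gw=y\big)\le2\,\mathbb P\big(\exists(w,y)\in\mathcal A:\ \big|y-|w|g\big|\le h^\top w\big).\tag{3}$$
This is the min–max comparison (Gordon, 1988; Thrampoulidis et al., 2015) applied to $\min_{(w,y)}\max_{|x|=1}x^\top(\mathsf Gw-y)$ on compact subsets of $\mathcal A$. It requires no convexity.

### A.2 The source with added Gaussian noise

For $r\ge0$ let
$$Y_r=Z+rG,\qquad t(r)=\Lambda(Y_r),\qquad u(r)=\sqrt{1+r^2-t(r)^2}.$$
Since $Y_r$ is non-Gaussian, $u(r)>0$. Write $u_0=u(0)=\sqrt{1-T^2}$. With $s=r/\sqrt{1+r^2}$,
$$(t(r),u(r))=\sqrt{1+r^2}\,(\cos\omega_s,\sin\omega_s).\tag{4}$$
For $r>0$, let $f_r$ and $F_r$ be the density and c.d.f. of $Y_r$, and let $\psi_r=\Phi^{-1}\circ F_r$.

**Lemma 1.**

*(a) $0<\psi_r'\le1/r$ and $\mathbb E[1/\psi_r'(Y_r)]=t(r)$.*

*(b) The function $t$ is convex, $t'(r)=r\,\mathbb E\psi_r'(Y_r)$ for $r>0$, and $t'(0+)=K$.*

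*(c) The function $u$ is non-increasing. Consequently $\cos\omega_s\ge s$, and $\omega_s<\omega_0$ for $s>0$.*

*Proof.* (a) We have $\psi_r'=f_r/\mathcal I(F_r)$. Concavity of $\mathcal I$ gives
$$rf_r(y)=\mathbb E\,\mathcal I\big(\Phi((y-Z)/r)\big)\le\mathcal I(F_r(y)),$$
which is a case of the reverse isoperimetric inequality of Bakry and Ledoux (1996). Gaussian integration by parts gives $t(r)=\mathbb E[G\,\psi_r^{-1}(G)]=\mathbb E[(\psi_r^{-1})'(G)]$, which is the second claim.

(b) The value $t(r)$ is the maximum of $\mathbb E[(Z+rG)\Gamma]$ over all standard Gaussian $\Gamma$ coupled with $(Z,G)$, and it is attained at $\psi_r(Y_r)$. So $t$ is convex, with subgradient $\mathbb E[G\psi_r(Y_r)]=r\,\mathbb E\psi_r'(Y_r)$.

The variables $\psi_r(Y_r)$ are standard Gaussian and depend continuously on $r$ pointwise, hence also in $L^2$. The subgradient is therefore continuous, and it is the derivative. As $r\to0$, we have $F_r(x+rG)\to\mathbb P(Z<x)+p_x\Phi(G)$ for each $x$. Points $x$ that are not atoms contribute zero to the limit of $\mathbb E[G\psi_r(Y_r)]$. Integrating by parts in $G$ at each atom gives $K$.

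(c) For $r>r_1$, write $Y_r\overset d=Y_{r_1}+\sqrt{r^2-r_1^2}\,G'$. Let $\Gamma$ be optimal for $Y_{r_1}$, with $G'$ independent of both. Testing against $\Gamma\cos\vartheta+G'\sin\vartheta$ and optimizing over $\vartheta$ gives $t(r)^2\ge t(r_1)^2+r^2-r_1^2$. This says $u(r)\le u(r_1)$, and the rest follows from (4). ∎

## B Empirical Laws of Projections

We first compare non-Gaussian and Gaussian matrices. We then bound the distance that overfitting can cover, and finally construct laws at that distance.

### B.1 Replacement by Gaussian entries

Let $\mathcal W_R$ be the set of vectors $w$ with $|w|\le R$ and $\|w\|_\infty\le N^{-2/5}$. Fix $R$, $\phi\in C_c^\infty(\mathbb R,\mathbb R^m)$ and $\Psi\in C^3(\mathbb R^m)$. For an $n\times d'$ matrix $\mathsf X$ with $n\le N$ and $d'\le d$, a vector $a\in\mathbb R^n$ and a continuous function $q$, put
$$M(\mathsf X)=\max_{w\in\mathcal W_R}\Big\{\Psi\Big(\frac1N\sum_{i\le n}\phi\big(a_i+(\mathsf Xw)_i\big)\Big)-q(w)\Big\}.$$
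Changing one row of $(a,\mathsf X)$ changes $M$ by at most $C/N$. When these rows are independent, McDiarmid's inequality gives
$$\mathbb P(|M-\mathbb EM|>\delta)\le2e^{-cN\delta^2}.\tag{5}$$

**Lemma 2.** *Let $\mathsf X$ have independent entries distributed as $Z$, and let $\mathsf G$ be standard Gaussian. Then $\mathbb EM(\mathsf X)-\mathbb EM(\mathsf G)\to0$, uniformly in $n,d',a,q$.*

*Proof.* Cover $\mathcal W_R$ by at most $(1+2R/\eta)^N$ compact subsets of diameter at most $2\eta$, and choose a minimizer of $q$ in each. Restricting the maximum to these points changes it by at most $C\eta\|\mathsf X\|/\sqrt N$, which has mean $O(\eta)$.

Next replace the maximum by $(\lambda N)^{-1}\log\sum\exp(\lambda N\,\cdot)$. This costs at most $\lambda^{-1}\log(1+2R/\eta)$. For $k\le3$, the $k$-th derivative of each exponent in the entry $\mathsf X_{ij}$ is at most $C\lambda|w_j|^k\le C\lambda N^{-2k/5}$ in modulus. The third derivative of the smoothed maximum is thus at most $C_\lambda N^{-11/5}$.

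Replace the at most $N^2$ entries by Gaussians one at a time. The first two moments agree, so Taylor's formula bounds the total change in expectation by $C_\lambda N^{-1/5}$. Let $N\to\infty$, then $\lambda\to\infty$, then $\eta\to0$. ∎

### B.2 An upper bound on overfitting

Consider a bounded sequence $\alpha_N\in\mathbb R^d$, indexed by an infinite set of $N$. We say that it has *profile* $(\beta,s)$ if its entries, listed by decreasing modulus, converge termwise to $\beta\in\ell^2$, and $|\alpha_N|^2\to|\beta|^2+s^2$ with $s\ge0$. Every bounded sequence has a subsequence with a profile. Put $S_{\beta,s}=\sum_k\beta_kZ_k+sG$, where the $Z_k$ are independent copies of $Z$.

**Lemma 3.** *Almost surely, every sequence with a profile $(\beta,s)$ satisfies*
$$\limsup W_2(\hat\mu_{\alpha_N},S_{\beta,s})\le s\sqrt\kappa.$$

In particular $\min_{|\alpha|=1}\operatorname{sd}(\hat\mu_\alpha)\ge1-\sqrt\kappa-o(1)$, so whitening is eventually possible and $\hat\omega$ attains its maximum.

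*Proof.* By scaling we may assume $|\alpha_N|\le1$. Below, $\varepsilon>0$ is rational and $\phi$ ranges over a countable subset of $C_c^\infty(\mathbb R)$ that is dense in the uniform norm. The symbol $\rho(\varepsilon)$ denotes deterministic quantities that may depend on $\phi$ and tend to zero with $\varepsilon$.

**Step 1: Small submatrices.** Almost surely, for large $N$, all row sets $I$ and column sets $J$ of size at most $\varepsilon N$ satisfy
$$\|\mathsf Z_{I,\cdot}\|\le(\sqrt\kappa+\rho(\varepsilon))\sqrt N,\qquad\|\mathsf Z_{I,J}\|\le\rho(\varepsilon)\sqrt N.\tag{6}$$
To see this, split each entry into its centered truncation at level $L$ and a remainder, whose variance $\tau_L^2$ tends to zero as $L\to\infty$. The remainder matrix eventually has norm at most $2\tau_L\sqrt N$. For the truncated matrix, apply the tail bound of Section A.1 with $x^2=3\varepsilon N\log(e/\varepsilon)$. There are at most $\exp(2\varepsilon N\log(e/\varepsilon))$ pairs $(I,J)$, so the Borel–Cantelli lemma applies. Letting $L\to\infty$ slowly as $\varepsilon\to0$ proves (6).

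**Step 2: A penalized transport inequality.** Let $\phi^*(x)=\sup_y\{\phi(y)-(y-x)^2\}$, a bounded Lipschitz function. Fix $I$ of size $\lfloor\varepsilon N\rfloor$, $J$ of size at most $N^{4/5}$, and $v$ supported on $J$ with $|v|\le1$. Let $E\subset\mathbb R^{J^c}$ be the row space of $\mathsf Z_{I,J^c}$, with orthogonal projection $\Pi_E$. Put $a=\mathsf Zv$ and
$$q(w)=\mathbb E\,\phi^*\Big(\sum_kv_kZ_k+|w|G\Big)+\kappa\,|w-\Pi_Ew|^2,$$
$$M=\max_{w\in\mathcal W_1\cap\mathbb R^{J^c}}\Big\{\frac1N\sum_{i\notin I}\phi\big(a_i+(\mathsf Zw)_i\big)-q(w)\Big\}.$$
Condition on the rows in $I$, which fixes $q$. We claim that $\mathbb EM\le C\sqrt\varepsilon+o(1)$, uniformly in all these choices.

The block $\mathsf Z_{I^c,J^c}$ is independent of $a$, so by Lemma 2 we may take it to be Gaussian. Let $g,h$ be as in (3). Whenever $|y-|w|g|\le h^\top w$, the definition of $\phi^*$ gives
$$\frac1N\sum_{i\notin I}\phi(a_i+y_i)\le\frac1N\sum_{i\notin I}\phi^*(a_i+|w|g_i)+\frac1N\big(|h|\,|w-\Pi_Ew|+|\Pi_Eh|\big)^2.$$
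With probability tending to one, $|h|^2\le(\kappa+\varepsilon)N$ and $|\Pi_Eh|^2\le2\varepsilon N$. Also with probability tending to one, the first term on the right is within $C\varepsilon$ of the expectation in $q(w)$ for all $|w|\le1$, because $\phi^*$ is bounded and Lipschitz. On these events the right side is less than $q(w)+C\sqrt\varepsilon$.

Given $a$, apply (3) to the pairs $(w,y)$ with $w\in\mathcal W_1$ for which the left side is at least $q(w)+C\sqrt\varepsilon$. Averaging over $a$ yields $\mathbb P(M\ge C\sqrt\varepsilon)\to0$. Since $M$ is bounded, the claim follows.

**Step 3: Uniformity.** Let $v$ range over an $N^{-1}$-net of the unit ball of $\mathbb R^J$. The number of triples $(I,J,v)$ is at most $\exp(\varepsilon N\log(e/\varepsilon)+o(N))$. By (5) and Borel–Cantelli, almost surely for large $N$,
$$M\le\rho(\varepsilon)\quad\text{for all }(I,J,v).\tag{7}$$
Because $\|\mathsf Z\|\le2\sqrt N$, this extends from the net to all $v$.

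**Step 4: Bulk and outliers.** Work on the event where (6) and (7) eventually hold for every $\varepsilon$ and $\phi$. Write $\alpha_N=v_N+w_N$, where $v_N$ contains the entries of modulus greater than $N^{-2/5}$. Its support $J$ has size at most $N^{4/5}$, and $\limsup|w_N|\le s$. By Lindeberg's central limit theorem, $\sum_kv_{N,k}Z_k+|w_N|G$ converges in law to $S=S_{\beta,s}$.

Let $y=\mathsf Z\alpha_N$. Any subsequence has a further one along which $\hat\mu_{\alpha_N}\to\nu$ weakly and $\|y\|_N^2\to\int x^2d\nu+\chi^2$ for some $\chi\ge0$. Weak $L^2$ convergence of the quantile functions gives
$$W_2^2(\hat\mu_{\alpha_N},S)\to W_2^2(\nu,S)+\chi^2.$$
Let $I$ index the $\lfloor\varepsilon N\rfloor$ largest values of $|y_i|$. The other entries are bounded by $C/\sqrt\varepsilon$, so they contribute at most $\int x^2d\nu+o(1)$ to $\|y\|_N^2$. Together with (6), this gives
$$\chi-o(1)\le\|y_I\|_N\le\sqrt\kappa\,|\Pi_Ew_N|+\rho(\varepsilon).$$
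Hence $\limsup\kappa|w_N-\Pi_Ew_N|^2\le\kappa s^2-\chi^2+\rho(\varepsilon)$. Insert this in (7), and let $N\to\infty$ and then $\varepsilon\to0$:
$$\int\phi\,d\nu-\mathbb E\phi^*(S)\le\kappa s^2-\chi^2.$$
By Kantorovich duality, the supremum of the left side over bounded continuous $\phi$ is $W_2^2(\nu,S)$. Our countable family has the same supremum: add a constant to make $\phi$ non-negative, multiply by cutoffs increasing to one, and approximate uniformly. Thus $W_2^2(\nu,S)+\chi^2\le\kappa s^2$. ∎

### B.3 Attainable laws

**Lemma 4.** *Let $r>0$, and let $\zeta$ be a non-constant Lipschitz $C^1$ function with*
$$\mathbb E\,\zeta(Y_r)^2=1,\qquad r^2\,\mathbb E\,\zeta'(Y_r)^2<1.\tag{8}$$
*Put $\theta(y)=y-r\sqrt\kappa\,\zeta(y)$. Almost surely there are $w_N\perp e_1$ with $|w_N|\le2r$ such that $\hat\mu_{e_1+w_N}$ converges weakly to the law of $\theta(Y_r)$.*

The inequality in (8) is the replicon condition.

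*Proof.* Condition on the first column $a$ of $\mathsf Z$. Its empirical law converges almost surely to that of $Z$ in $W_2$.

**Step 1: Gaussian columns.** Replace the other columns by a Gaussian matrix $\mathsf G$, and put $\xi=-r\sqrt\kappa\,\zeta$. We use the first-stage iteration of Montanari and Zhou (2024), with $a$ as side information. Starting from $m^{-1}=0$ and a constant vector $w^0$ of norm $r$, set
$$b^k=\mathsf Gw^k-m^{k-1},\qquad m^k=\xi(a+b^k),\qquad w^{k+1}=\frac1{\kappa N}\Big(\mathsf G^\top m^k-\sum_i\xi'(a_i+b_i^k)\,w^k\Big).$$
State evolution (Bayati and Montanari, 2011, Lemma 1) gives the following for each fixed $k$. The empirical law of $(a_i,b_i^0,\dots,b_i^k)$ converges to that of $(Z,U_0,\dots,U_k)$, and $|w^k|^2\to\mathbb EU_k^2$. Here $(U_j)$ is centered Gaussian and independent of $Z$, with $\mathbb EU_0^2=r^2$ and
$$\mathbb E[U_{j+1}U_{k+1}]=\kappa^{-1}\,\mathbb E[\xi(Z+U_j)\,\xi(Z+U_k)].$$
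By (8), every $U_k$ has variance $r^2$.

For a centered Gaussian pair $(U,U')$ with equal variances and a Lipschitz function $f$,
$$\mathbb E\big(f(U)-f(U')\big)^2\le\mathbb Ef'(U)^2\;\mathbb E(U-U')^2.$$
This follows from the Hermite expansion of $f$ and the bound $1-c^j\le j(1-c)$ for $|c|\le1$. Applying it conditionally on $Z$ gives
$$\mathbb E(U_{k+1}-U_k)^2\le r^2\,\mathbb E\zeta'(Y_r)^2\;\mathbb E(U_k-U_{k-1})^2,$$
so these differences tend to zero. The empirical law of $a+\mathsf Gw^k$ converges to that of $Z+U_k+\xi(Z+U_{k-1})$, which tends to the law of $\theta(Y_r)$ as $k\to\infty$.

**Step 2: Transfer to the sources.** Let $O$ be an independent Haar orthogonal matrix. Then $\mathsf GO^\top$ has the law of $\mathsf G$ and maps $Ow^k$ to $\mathsf Gw^k$. The vector $Ow^k$ has a uniformly distributed direction, so it lies in $\mathcal W_{2r}$ with probability tending to one.

Let $\phi=(\phi_1,\dots,\phi_m)$ consist of the first $m$ test functions from the proof of Lemma 3. Define $M$ with $R=2r$, $q=0$ and $\Psi(x)=-|x-\mathbb E\phi(\theta(Y_r))|^2$. We have just shown that $\mathbb EM(\mathsf G)\to0$. By Lemma 2 and (5), $M\to0$ almost surely for the true columns. A diagonal argument in $m$ completes the proof. ∎

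## C Proof of Theorem 2: The Limit of the Empirical Contrast

*Strategy.* Lemma 3 gives the upper bound. The lower bound is elementary when $\Omega_\kappa$ is maximal at an endpoint. Otherwise we verify (8) at an interior maximizer.

**Step 1: Upper bound.** Let unit vectors $\alpha_N$ have profile $(\beta,s)$, and put $S=S_{\beta,s}$. By Lemma 3, the centered quantile function of $\hat\mu_{\alpha_N}$ lies within $s\sqrt\kappa+o(1)$ of the unit vector $Q_S$. The angle between them is therefore at most $\arcsin(s\sqrt\kappa)+o(1)$. The triangle inequality for angles gives the first inequality in
$$\limsup\hat\omega(\alpha_N)\le\omega(S)+\arcsin(s\sqrt\kappa)\le\Omega_\kappa(s).\tag{9}$$
The second is trivial for $s=1$. For $s<1$, the variable $S$ is distributed as a combination of independent copies of $\sqrt{1-s^2}Z+sG$ with weights $\beta/|\beta|$. Theorem 1, induction and an $L^2$ limit give $\omega(S)\le\omega_s$. If $\beta$ has two non-zero entries, separating one term from the rest shows that this inequality is strict.

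Every subsequence has a further one with a profile, so $\limsup\max\hat\omega\le\omega^*$.

**Step 2: The endpoints.** The law of large numbers gives $\hat\omega(e_1)\to\Omega_\kappa(0)$.

For $s=1$, let $\Pi$ be the projection onto the span of the centered columns of $\mathsf Z$. It has trace $d$, so $\Pi_{ii}\ge d/N$ for some $i$. The $i$-th column $y$ of $\Pi$ is a centered projection of the data, and $y_i^2=\Pi_{ii}|y|^2$. Applying Cauchy–Schwarz to the other coordinates gives
$$\frac{\Lambda(y)}{\|y\|_N}\le\sqrt{1-d/N}+\frac{\max_j|z_j|}{\sqrt N}.$$
Thus $\liminf\max\hat\omega\ge\arcsin\sqrt\kappa=\Omega_\kappa(1)$.

**Step 3: Stationarity at an interior maximizer.** Suppose neither endpoint is a maximizer. Lemma 1(c) gives $\Omega_\kappa(s)\le\arccos s+\arcsin s=\pi/2$. Hence
$$\cos\omega^*\ge0,\qquad\sin\omega^*>\sqrt\kappa.$$
By (4), the function
$$r\mapsto t(r)\sin\omega^*-u(r)\cos\omega^*-r\sqrt\kappa=\sqrt{1+r^2}\,\big(\sin(\omega^*-\omega_s)-s\sqrt\kappa\big)\tag{10}$$
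is non-negative and vanishes at some $r>0$. Fix this $r$ and drop it from the notation.

The variables $\psi(Y)$ and $Y^\perp=(Y-t\psi(Y))/u$ are centered and orthonormal. Define
$$\zeta(y)=\lambda_1\psi(y)-\lambda_2y,\qquad\lambda_2=\frac{\cos\omega^*}{u},\qquad\lambda_1=\sin\omega^*+\lambda_2t.$$
Then $\zeta(Y)=\psi(Y)\sin\omega^*-Y^\perp\cos\omega^*$ has unit norm. The value of (10) at $r$ is $\mathbb E[Y\zeta(Y)]-r\sqrt\kappa$. Since $u'=(r-tt')/u$, its derivative there is $\lambda_1t'-\lambda_2r-\sqrt\kappa$. Both vanish, so Lemma 1(b) gives
$$\mathbb E[Y\zeta(Y)]=r\sqrt\kappa,\qquad r\,\mathbb E\zeta'(Y)=\sqrt\kappa.\tag{11}$$
Expanding one factor in $\mathbb E\zeta(Y)^2=1$ also gives
$$1=\lambda_1\sin\omega^*-\lambda_2r\sqrt\kappa.\tag{12}$$

**Step 4: The replicon condition is automatic.** Lemma 1(a) gives $r\le1/\psi'$ and $\mathbb E[\zeta'/\psi']=\lambda_1-\lambda_2t=\sin\omega^*$, where all functions are evaluated at $Y$. Using (11),
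$$r^2\,\mathbb E\zeta'^2\le r\,\mathbb E\frac{\zeta'^2}{\psi'}=r\,\mathbb E\Big[\zeta'\Big(\lambda_1-\frac{\lambda_2}{\psi'}\Big)\Big]=\lambda_1\sqrt\kappa-\lambda_2r\sin\omega^*.$$
Subtracting this from (12) yields
$$1-r^2\,\mathbb E\zeta'^2\ \ge\ (\lambda_1+\lambda_2r)\,(\sin\omega^*-\sqrt\kappa)\ >\ 0.$$
So Lemma 4 applies to $\zeta$.

**Step 5: The attained angle.** By Lemma 1(a) and (12), the map $\theta(y)=y-r\sqrt\kappa\,\zeta(y)$ satisfies
$$\theta'\ge1-\lambda_1\sqrt\kappa+\lambda_2r\sqrt\kappa=\lambda_1(\sin\omega^*-\sqrt\kappa)>0.$$
Thus $\theta(Y)$ and $\psi(Y)$ are comonotone, and $\Lambda(\theta(Y))=\mathbb E[\theta(Y)\psi(Y)]$.

By (11), $\theta(Y)$ is the component of $Y=t\psi(Y)+uY^\perp$ orthogonal to $\zeta(Y)$. It is therefore a positive multiple of $\psi(Y)\cos\omega^*+Y^\perp\sin\omega^*$, and so $\omega(\theta(Y))=\omega^*$. Lemma 4 and (2) now give $\liminf\max\hat\omega\ge\omega^*$.

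**Step 6: The error.** Along a subsequence of maximizers with profile $(\beta,s)$, both inequalities in (9) must be equalities, and $\Omega_\kappa(s)=\omega^*$. By the strictness noted in Step 1, $\beta$ has at most one non-zero entry. Hence $\operatorname{err}(\hat\alpha)\to s$ along this subsequence. ∎

## D Proof of Proposition 1: The Landscape Near a Source

**Step 1: Directional derivatives.** Let $a$ and $x$ be the centered versions of $\mathsf Ze_\ell$ and $\mathsf Zw$. By Lemma 3, $\|a\|_N\to1$ and $\hat T:=\Lambda(a)/\|a\|_N\to T$, uniformly in $\ell$. Put
$$H(\varepsilon)=\Lambda(a+\varepsilon x)-\hat T\,\|a+\varepsilon x\|_N.$$
This has the sign of $\hat\omega(e_\ell)-\hat\omega(e_\ell+\varepsilon w)$.

Let $z^\varepsilon$ be the scores arranged in the order of $a_i+\varepsilon x_i$. Let $z^0$ be the scores arranged in the lexicographic order of $(a_i,x_i)$. Remaining ties are broken by index. Then
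$$\varepsilon\langle x,z^0\rangle_N\le\Lambda(a+\varepsilon x)-\Lambda(a)\le\varepsilon\langle x,z^\varepsilon\rangle_N.$$
The norm $\|a+\varepsilon x\|_N$ exceeds its linearization at $\varepsilon=0$ by an amount between $0$ and $\varepsilon^2\|x\|_N^2/(2\|a\|_N)$. With $D=\langle x,\,z^0-\hat Ta/\|a\|_N\rangle_N$, we obtain for large $N$ and all $\varepsilon>0$
$$D-\varepsilon\|x\|_N^2\le\frac{H(\varepsilon)}\varepsilon\le D+\|x\|_N\,\|z^\varepsilon-z^0\|_N.\tag{13}$$

**Step 2: Stability of the ranks.** We claim that almost surely, along rational $\varepsilon$,
$$\lim_{\varepsilon\to0}\ \limsup_N\ \sup_{\ell,\,|w|=1}\|z^\varepsilon-z^0\|_N=0.\tag{14}$$
The two orders disagree on a pair $(i,j)$ only if $0<|a_i-a_j|\le\varepsilon|x_i-x_j|$. This forces $0<|a_i-a_j|\le\sqrt\varepsilon$ or $|x_i-x_j|\ge\varepsilon^{-1/2}$.

By McDiarmid's inequality and a union bound over $\ell$, the fraction of pairs of the first kind converges uniformly to $\mathbb P(0<|Z_1-Z_2|\le\sqrt\varepsilon)$. By Markov's inequality, the fraction of the second kind is at most $2\varepsilon\|x\|_N^2\le8\varepsilon$. Both bounds vanish with $\varepsilon$.

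The total displacement of the ranks is at most twice the number of disagreeing pairs. This proves (14) when $\Phi^{-1}$ is replaced by a Lipschitz function on $[0,1]$ in the definition of the scores. Approximating $\Phi^{-1}$ in $L^2$ proves the claim.

**Step 3: Proof of (i).** If (i) fails, then along a subsequence there are $\ell_N$, unit vectors $w_N\perp e_{\ell_N}$ and $0<\varepsilon_N\to0$ with $H(\varepsilon_N)\le0$. By (13), $\limsup D\le0$. We may assume that $w_N$ has a profile $(\beta,s)$. Let $S=S_{\beta,s}$ be independent of $Z$.

There is $K_S>s\sqrt\kappa\,u_0$ such that $\Lambda(Z+\varepsilon S)\ge T+\varepsilon K_S$ for all $\varepsilon>0$. If $s>0$, testing against $\psi_{\varepsilon s}(Z+\varepsilon sG)$ gives $\Lambda(Z+\varepsilon S)\ge t(\varepsilon s)$, so $K_S=sK$ works. If $s=0$, we use the coupling of Jha et al. Take $\Gamma$ comonotone with $Z$ and, within each atom, comonotone with $S$. An atom exists because $K>0$. Non-degenerate comonotone variables have positive covariance, so $K_S=\mathbb E[S\Gamma]>0$.

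Now fix $\varepsilon\le1$ and apply Lemma 3 to $e_{\ell_N}+\varepsilon w_N$. The quantile function of $a+\varepsilon x$ equals $Q_{Z+\varepsilon S}+\Delta$, with $\|\Delta\|\le\varepsilon s\sqrt\kappa+o(1)$. Since $\|Q_{Z+\varepsilon S}\|^2=1+\varepsilon^2$ and $\|Q_{Z+\varepsilon S}-Q_Z\|\le\varepsilon$, its norm is at most $1+\langle Q_Z,\Delta\rangle+C\varepsilon^2+o(1)$. Therefore
$$H(\varepsilon)\ge\varepsilon K_S+\langle\Phi^{-1}-TQ_Z,\Delta\rangle-C\varepsilon^2-o(1).$$
Because $\|\Phi^{-1}-TQ_Z\|=u_0$, this gives
$$\liminf H(\varepsilon)/\varepsilon\ge K_S-s\sqrt\kappa\,u_0-C\varepsilon.$$
For small $\varepsilon$, (13) and (14) now imply $\liminf D>0$, a contradiction.

**Step 4: Proof of (ii).** A local maximizer remains one when other columns are discarded. Since $K<u_0^2$, we may therefore assume $K/u_0<\sqrt\kappa<u_0$. For small $r>0$ let
$$\zeta(y)=\frac{\psi_r(y)-Ty}{n_r},\qquad n_r=\|\psi_r(Y_r)-TY_r\|.$$
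As $r\to0$ we have $n_r\to u_0$. By Lemma 1,
$$r^2\,\mathbb E\zeta'(Y_r)^2\le\frac{t'(r)+r^2}{n_r^2}\to\frac K{u_0^2}<1.$$
So Lemma 4 applies for small $r$, and $\theta'\ge1-\sqrt\kappa/n_r>0$. Moreover, $\mathbb E[\zeta(Y_r)\psi_r(Y_r)]\to u_0$ and $\mathbb E[\zeta(Y_r)Y_r]\to0$. Hence
$$\Lambda(\theta(Y_r))=T-r(\sqrt\kappa\,u_0-K)+o(r),\qquad\operatorname{sd}(\theta(Y_r))=1+o(r).$$
Take $\ell=1$ and the vectors $w_N$ from Lemma 4. By (2), $\limsup H(1)\le-cr$, where $c>0$ does not depend on small $r$.

If $e_1$ is a local maximizer, the upper bound in (13) gives $D\ge0$, because $z^\varepsilon=z^0$ for sufficiently small $\varepsilon$ at fixed $N$. The lower bound in (13) then gives $H(1)\ge-\|x\|_N^2\ge-16r^2$. For fixed $r<c/16$, this can happen for only finitely many $N$. ∎

## E Proofs of the Threshold Results

### E.1 Proof of Theorem 3

**Step 1: The bounds (1).** Since $\mathcal I\le(2\pi)^{-1/2}$ and $\int_0^1\mathcal I=1/(2\sqrt\pi)$, we have $K\ge2^{-1/2}\sum_xp_x^2$. Taking $s=1$ in $\kappa_{\rm ex}$ and $s=0$ in $\kappa_{\rm wk}$ gives $\kappa_{\rm ex}\le u_0^2\le\kappa_{\rm wk}$. By (4),
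$$\sqrt{\kappa_{\rm ex}}=\inf_{r>0}\frac{u_0t(r)-Tu(r)}r,\qquad\kappa_{\rm wk}=\sup_{r\ge0}\frac{u(r)^2}{u(r)^2+(t(r)-r)^2}.\tag{15}$$
As $r\to0$, the first ratio tends to $u_0K+T^2K/u_0=K/u_0$. Thus $\kappa_{\rm ex}\le K^2/u_0^2$.

It remains to prove $u_0t-Tu\ge Kr$. Convexity gives $T+Kr\le t(r)\le\sqrt{1+r^2}$ for all $r$, so $K^2\le1-T^2<1$. Put $r_1=TK/(1-K^2)$.

For $r\le r_1$,
$$u^2\le1+r^2-(T+Kr)^2\le u_0^2-TKr.$$
Hence $u\le u_0-TKr/(2u_0)$, and $u_0t-Tu\ge Kr(1+u_0^2)/(2u_0)\ge Kr$.

For $r\ge r_1$, Lemma 1(c) gives
$$u^2\le u_1^2:=u_0^2-TKr_1=1-\frac{T^2}{1-K^2},$$
so $t^2\ge r^2+T^2/(1-K^2)$. Since $u_0^2=K^2+(1-K^2)u_1^2$, Cauchy–Schwarz yields $u_0t\ge Kr+Tu_1\ge Kr+Tu$.

**Step 2: Exact recovery.** The difference $\Omega_\kappa(s)-\Omega_\kappa(0)$ has the sign of $s\sqrt\kappa-\sin(\omega_0-\omega_s)$. If $\kappa>\kappa_{\rm ex}$, then $0$ is not a maximizer, and Theorem 2 gives $\liminf\operatorname{err}(\hat\alpha)>0$.

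If $\kappa<\kappa_{\rm ex}$, then $0$ is the only maximizer, so $\operatorname{err}(\hat\alpha)\to0$. By (1), Proposition 1(i) applies. Since $\hat\omega(-\alpha)=\hat\omega(\alpha)$, it forces $\hat\alpha=\pm e_\ell$ for large $N$.

**Step 3: Weak recovery.** The difference $\Omega_\kappa(s)-\Omega_\kappa(1)$ has the sign of
$$s\sqrt\kappa-\sin(\arcsin\sqrt\kappa-\omega_s)=\sqrt{1-\kappa}\,\sin\omega_s-\sqrt\kappa\,(\cos\omega_s-s).$$
Recall that $\cos\omega_s\ge s$. The right side is therefore positive for some $s<1$ if $\kappa<\kappa_{\rm wk}$, and negative for all $s<1$ if $\kappa>\kappa_{\rm wk}$. Theorem 2 gives (ii). ∎

### E.2 Proof of Corollary 1

Let $B_r=\mathbb E\psi_r'(Y_r)=\int f_r^2/\mathcal I(F_r)$. The map $(f,F)\mapsto f^2/\mathcal I(F)$ is jointly convex, so Jensen's inequality gives $B_r\le B$. Fatou's lemma then gives $B_r\to B$ as $r\to0$. Lemma 1(a) and Cauchy–Schwarz give $B_rt(r)\ge1$, so $B\ge1/T>T$.

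By Lemma 1(b), $t(r)=T+Br^2/2+o(r^2)$. From (4), uniformly in $\kappa$,
$$\Omega_\kappa(s)=\omega_0+s\sqrt\kappa-\frac{s^2}{2\sqrt V}+o(s^2)\qquad(s\to0).$$
Lemma 1(c) implies $s_\kappa\to0$. Comparison with $s=0$ then gives $s_\kappa=O(\sqrt\kappa)$, and comparison with $s=\sqrt{V\kappa}$ gives $s_\kappa/\sqrt\kappa\to\sqrt V$. ∎

### E.3 Proof of Corollary 2

The first claim follows from (1).

For the converse, let $Z$ be a standard Gaussian multiplied by an independent scale. The scale equals $0$ with probability $p$ and $\eta$ with probability $1-p-\eta$. With the remaining probability $\eta$, it takes the value that makes $\mathbb EZ^2=1$. By Cauchy–Schwarz,
$$T\le\eta+\sup_{\mathbb P(A)\le\eta}\|\Gamma\mathbf 1_A\|\to0\qquad(\eta\to0).$$
The only atom lies at the median, so
$$K\le\frac{p^2}{2\sqrt\pi\,\mathcal I((1-p)/2)}=(1+o(1))\frac{p^2}{\sqrt2}\qquad(p\to0).$$
For small $p$ and $\eta$, we therefore have $K<1-T^2$ and $K^2/(1-T^2)\le(1+\varepsilon)p^4/2$. Apply Theorem 3 and Proposition 1(ii). ∎

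### E.4 Proof of Corollary 3

Here $T=\mathbb E|G|=\sqrt{2/\pi}$. Fix $r>0$.

**Step 1: The ratio $\psi_r(y)/y$ increases on $(0,\infty)$.** For $c>0$, the function $F_r(y)-\Phi(cy)$ vanishes at $0$ and at infinity. Its derivative vanishes exactly where
$$\log\cosh(y/r^2)+c_1y^2+c_2=0,$$
for certain constants $c_1,c_2$. The left side is strictly concave in $y^2$, so it has at most two positive zeros. By Rolle's theorem, $\psi_r(y)=cy$ has at most one positive solution.

Thus $\psi_r(y)/y$ is continuous and injective, and hence monotone. It is at most $1/r$ by Lemma 1(a). It tends to $1/r$ at infinity because $\psi_r(y)\ge(y-1)/r$. So it increases.

**Step 2: Two correlation inequalities.** The function $k(x)=\psi_r^{-1}(x)-rx$ is odd and, by Lemma 1(a), non-decreasing. By Step 1, $k(x)/x$ decreases on $(0,\infty)$.

Let $X=|G|$. Chebyshev's association inequality, applied under the law of $X$ and under its size-biased version, gives
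$$\mathbb Ek(X)\,\mathbb EX\le\mathbb E[Xk(X)],\qquad\mathbb E[k(X)^2]\,\mathbb EX\le\mathbb E[Xk(X)]\,\mathbb Ek(X).$$
Together these imply $T^2\,\mathbb E[k(X)^2]\le(\mathbb E[Xk(X)])^2$.

Now $\mathbb E[Xk(X)]=t-r$ and $\mathbb E[k(X)^2]=u^2+(t-r)^2$, so $Tu\le u_0(t-r)$. By (15), $\kappa_{\rm wk}\le u_0^2\le\kappa_{\rm ex}$. The reverse inequalities are part of (1), and $u_0^2=1-2/\pi$. ∎
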